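# Constant-Factor Approximation for Targeted Influence Maximization with Non-Target Constraints in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Constrained Targeted Influence Maximization, every node of a social network is a target or a non-target. One chooses at most $k$ seeds to maximize the expected number of influenced targets, while the expected number of influenced non-targets must not exceed $\theta$. Earlier guarantees carry an additive error that depends on the network, or lose a factor polynomial in its size. Under the Independent Cascade model, no constant factor is possible unless NP ⊆ BPP.

We show that a constant factor is possible under the Linear Threshold model. On acyclic networks, a deterministic algorithm achieves ratio $1-1/e-\epsilon$, for any fixed $\epsilon>0$, and meets both constraints exactly. On arbitrary networks, a simple greedy algorithm achieves ratio $1/30$. Ratio $1-1/e-\epsilon$ is also achievable there if the threshold is relaxed to $O(\theta/\epsilon^2)$. These last two results hold up to an arbitrarily small additive sampling error in both spreads. Cycles do make the problem harder: under the Small-Set Expansion Hypothesis, every constant ratio above $1/2$ is NP-hard to achieve on arbitrary networks if the threshold is respected.

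## CHAPTER 1. INTRODUCTION

A message released into a social network does not stay with its intended audience. An advertisement may reach people whom it offends, and a political appeal may mobilize opponents. Whoever selects the first recipients, the *seeds*, therefore has to control two spreads at once. This paper asks when that can be done with a worst-case guarantee.

### 1.1 Background

The two standard models of diffusion are the Independent Cascade (IC) model and the Linear Threshold (LT) model. Kempe et al. (2003) proved that in both models the expected spread is a monotone submodular function of the seed set. Greedy selection of $k$ seeds thus achieves a $1-1/e$ fraction of the optimum. This argument uses nothing about the diffusion beyond monotonicity and submodularity, so it does not distinguish the two models.

### 1.2 Driving Problem

Somisetty (2017) introduced Constrained Targeted Influence Maximization (CTIM), in which the spread to non-targets is capped by a threshold $\theta$. That thesis works in the IC model and examines what survives of the $1-1/e$ guarantee. Its bounds either have an additive error or compare with a restricted "robust" optimum.

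The difficulty is that the constraint is itself submodular. An optimal seed set may be feasible only because its members influence the *same* non-targets, and such overlaps are hard to find. We ask whether either standard model permits a constant-factor guarantee against the true optimum.

### 1.3 Contributions

For the IC model the answer is negative, by known hardness results (Theorem 1). We show that for the LT model it is positive. Let $OPT$ be the optimal spread to targets and $n$ the number of nodes. Every algorithm below selects at most $k$ seeds.

| LT network | Targets, at least | Non-targets, at most | Result |
|---|---|---|---|
| Acyclic | $(1-1/e-\epsilon)OPT$ | $\theta$ | Theorem 3 |
| Arbitrary | $OPT/30-\eta$ | $\theta+\eta$ | Theorem 5(a) |
| Arbitrary | $(1-1/e-\epsilon)OPT-\eta$ | $64\theta/\epsilon^2+\eta$ | Theorem 5(b) |

Here $\epsilon>0$ is a constant and $\eta>0$ is a sampling error. The first algorithm is deterministic and runs in polynomial time. The other two are randomized and run in time polynomial in the input size and $1/\eta$.

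The first row does not extend to all networks. Assuming the Small-Set Expansion Hypothesis, it is NP-hard to achieve ratio $\beta/2+\epsilon$ with at most $\beta\theta$ influenced non-targets, for each fixed $1\le\beta<2$ (Theorem 2).

The algorithms use the fact that, in the LT model, seeds that overlap heavily on non-targets are also redundant for the targets. On acyclic networks this is an exact identity. On arbitrary networks we prove a thinning theorem (Theorem 4). Every seed set has a random subset that keeps a $1-\epsilon$ fraction of its influence on *every* node, and whose single-seed influences sum to at most $2/\epsilon^2$ times the original influence.

The two-phase heuristic of Somisetty (2017) estimates the spread to non-targets by adding single-seed spreads. The thinning theorem shows that under LT this estimate is enough for a constant-factor algorithm.

### 1.4 Organization

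Chapter 2 describes the model and earlier work. Chapter 3 defines the problem, proves the hardness results, and presents the algorithms with their analyses. Chapter 4 summarizes the results and lists open questions.

## CHAPTER 2. REVIEW OF LITERATURE

### 2.1 Linear Threshold Model

An LT network is a directed graph $G=(V,E)$ with rational edge weights $w(u,v)\ge0$ such that $\sum_u w(u,v)\le1$ for each $v$. Every node draws an independent uniform threshold from $[0,1]$. It becomes active when the total weight from its active in-neighbors reaches that threshold.

Kempe et al. (2003) proved that the following process gives the same distribution of influenced sets. Each node $v$ independently picks at most one in-neighbor, choosing $u$ with probability $w(u,v)$. A node is influenced if it is a seed, or if following the picks from it leads to a seed.

We restate this in terms of a Markov chain. Put $P(v,u)=w(u,v)$ for $u\neq v$, and give the remaining probability to $P(v,v)$. The **trail** of $v$ is the sequence of nodes visited by this chain, started at $v$, before it first repeats a node. The probability that $S$ influences $v$ is then

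$$\phi_S(v)=\Pr[\text{the trail of }v\text{ meets }S].$$

We write $\phi_z$ for $\phi_{\{z\}}$.

Chen et al. (2010) showed that computing the spread is #P-hard in general, but takes linear time on acyclic networks. Goyal et al. (2011) expressed the spread as a sum over simple paths. Schoenebeck et al. (2020) used the negative correlations caused by the stopping of a trail. Liu and Tao (2026) study the complexity of unconstrained influence maximization on acyclic networks.

We use two classical tools from the theory of random walks. These are decomposition according to the last visit to a set, and loop erasure (Lawler (1980); Lawler and Limic (2010)).

### 2.2 Greedy Algorithms with Linear Costs

For a single linear budget, Khuller et al. (1999) combined greedy selection by gain per unit cost with the best single element. Sviridenko (2004) obtained ratio $1-1/e$ for monotone submodular functions using partial enumeration. Kulik et al. (2009) obtained $1-1/e-\epsilon$ for a constant number of linear budgets. Azar and Gamzu (2012) gave a greedy method that reprices the budgets as they are used. Our algorithms borrow these devices.

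### 2.3 Variations with Submodular Constraints

Iyer and Bilmes (2013) studied submodular maximization under a general submodular constraint. Their worst-case guarantee exceeds the constraint by a factor of about $\sqrt n$, which is tight up to logarithms for value oracles.

Padmanabhan et al. (2018) showed that constant-factor approximation of CTIM under IC is quasi-NP-hard. That paper and Padmanabhan et al. (2023) analyze greedy algorithms with data-dependent additive errors. Chen et al. (2021) study a related ratio objective.

Closely related is Red-Blue Set Cover, which asks for sets that cover all blue elements and as few red elements as possible. Chlamtáč et al. (2023) gave an $\tilde O(m^{1/3})$-approximation, where $m$ is the number of sets. For every fixed $\epsilon>0$, the problem is NP-hard to approximate within $2^{\log^{1-\epsilon}n_0}$ on instances with $n_0$ sets and elements (Carr et al. (2000); Dinur and Safra (2004)).

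We know of no earlier worst-case guarantee for CTIM under LT that improves on these general polynomial bounds.

## CHAPTER 3. PROPOSED METHOD

### 3.1 Problem Definition

The node set $V$ is partitioned into targets $T$ and non-targets $N$. Let $\sigma_T(S)$ and $\sigma_N(S)$ be the expected numbers of targets and non-targets influenced by $S$. Under LT,

$$\sigma_T(S)=\sum_{v\in T}\phi_S(v),\qquad \sigma_N(S)=\sum_{v\in N}\phi_S(v).$$

**Problem 1 (CTIM).** *Given an integer $k\ge1$ and a threshold $\theta\ge0$, maximize $\sigma_T(S)$ subject to $|S|\le k$ and $\sigma_N(S)\le\theta$.*

We write $OPT$ for the optimal value. An **$(\alpha,\beta)$-solution** is a set $S$ with $|S|\le k$, $\sigma_T(S)\ge\alpha\,OPT$ and $\sigma_N(S)\le\beta\theta$. For a set function $f$, we write $f(A\mid S)=f(S\cup A)-f(S)$. Throughout, $0/0$ is read as $0$.

Two examples with $\theta=1$ show how the models differ.

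- Under IC, let $k$ targets each have a probability-one edge to a single non-target. Seeding all of them is feasible, although each one alone uses the whole threshold. Every seed is needed.
- Under LT, the weights entering a node sum to at most one. The same overlap can be produced by a path $z_1\to\dots\to z_k$ of weight-one edges that continues to the non-target. But now $z_1$ alone influences everything that the $k$ seeds do.

#### 3.1.1 Complexity

The first theorem is a direct consequence of the known hardness of Red-Blue Set Cover. We include it for comparison.

**Theorem 1.** *Fix $0<\epsilon<1$ and let $\beta=2^{\log^{1-\epsilon}n}$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm finds a $(1/\beta,\beta)$-solution under IC, even on acyclic networks.*

*Proof.* Take a Red-Blue Set Cover instance with $n_0$ sets and elements, and guess its optimum $\theta$. Create one target for each set, one non-target for each red element, and $n_0^3$ targets for each blue element. Join each set to the nodes of its elements by probability-one edges, and let $k$ be the number of sets.

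With $b$ blue elements we have $OPT\ge n_0^3b$. Since $k\le n_0$ and $\beta=n_0^{o(1)}$, the sets in a $(1/\beta,\beta)$-solution cover at least $b/(2\beta)$ blue elements, for large $n_0$. They cover at most $\beta\theta$ red elements. Deleting the covered blue elements and repeating gives an $O(\beta^2\log n_0)$-approximation. This contradicts the hardness stated in Section 2.3. □

For the LT model we use the following assumption of Raghavendra and Steurer (2010). In a regular graph, the *expansion* of a vertex set is the probability that one random-walk step from a uniform vertex of the set leaves the set.

**Small-Set Expansion Hypothesis.** *For every $\zeta>0$ there is $\mu>0$ such that, given a regular graph $H$, it is NP-hard to distinguish the following cases.*

- *YES: some set of $\mu|V(H)|$ vertices has expansion at most $\zeta$.*
- *NO: every set of $\mu|V(H)|$ vertices has expansion at least $1-\zeta$.*

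**Theorem 2.** *Assume the Small-Set Expansion Hypothesis. For all fixed $1\le\beta<2$ and $\epsilon>0$, finding a $(\beta/2+\epsilon,\beta)$-solution under LT is NP-hard.*

In the reduction, the only useful seeds are certain nodes called gates. The trail of a typical target meets one gate, while the trail of a typical non-target meets two. A non-expanding set lets those two gates be seeded together, which halves the cost.

*Proof.* Fix a small rational $q\in(0,1/3)$. Put $h=\lceil q^{-1}\ln(1/q)\rceil$ and $\zeta=q/(8h^2)$. Then $(1-q)^h\le q$ and $\zeta\le q^2$. Let $H$ be an instance for this $\zeta$, with random-walk matrix $K_H$. Let $a=\mu|V(H)|$, which we may assume is at least $2$.

**Construction.** The set of *sites* is $U=V(H)\times\mathbb Z_h$. Define a doubly stochastic matrix on $U$ by $K((v,i),(v',i+1))=K_H(v,v')$, with all other entries zero. For $X,Y\subseteq U$, let

$$e_t(X,Y)=\sum_{x\in X,\,y\in Y}K^t(x,y).$$

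Set $k=ha$ and $\theta=(1+2q)k$. Choose an integer $M\ge6/q^2$ with $|U|e^{-M}\le qk/3$. Then choose an integer $D$ with $|U|M^3+k\le qDk/3$. Since $|U|=k/\mu$, both can be constants.

Each site $x$ has a *gate* $s_x$, a set of $D$ *fans*, and a *corridor* of $M^2$ layers with $M$ nodes in each layer. Gates are non-targets, and all other nodes are targets. We specify the weights through the chain $P$.

- From $s_x$ or a fan of $x$, move to a uniform node in the first layer of corridor $x$.
- From any layer but the last, move to a uniform node in the next layer.
- From the last layer of corridor $x$, move to $s_x$ with probability $q$. With probability $(1-q)K(x,y)$, move to a uniform node in the first layer of corridor $y$.

**Trails.** Start the chain at the gate or a fan of $x$. It traverses corridors $x_0=x,x_1,\dots,x_t$ and then moves to $s_{x_t}$. The number $t$ has distribution $\rho_t=q(1-q)^t$, and given $t$, the site $x_t$ has distribution $K^t(x,\cdot)$. If $t<h$, these corridors are distinct, so $s_{x_t}$ lies on the trail.

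The chain then traverses corridor $x_t$ again. It avoids its previous traversal with probability $(1-1/M)^{M^2}\le e^{-M}$. Outside that event, the trail is contained in the starting node, the gate $s_{x_t}$, and these $t+2$ traversals.

Let $|S|\le k$ and $X=\{x:s_x\in S\}$. Consider one fan from each site. Since $K$ is doubly stochastic, the expected number of these fans with $x_t\in X$ is $|X|$. For the same reason, the expected total number of the above traversals that pass through a given corridor is $\mathbb E[t+2]\le2/q$. Each such traversal contains a given node of the corridor with probability $1/M$. Counting all corridor nodes and all seeded fans as influenced, we get

$$\sigma_T(S)\le |U|M^3+k+D\Big(|X|+\frac{2k}{qM}+|U|e^{-M}\Big)\le D(|X|+qk).\tag{3.1}$$

**YES case.** Let $A$ be the non-expanding set, let $X^*=A\times\mathbb Z_h$, and seed the $k$ gates of $X^*$. We have $e_1(U\setminus X^*,X^*)\le\zeta k$. A union bound over the step at which a walk enters $X^*$ gives $e_t(U\setminus X^*,X^*)\le t\zeta k$. The spread to non-targets is therefore at most

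$$k+\sum_t\rho_t\,t\zeta k+|U|e^{-M}\le k+\frac{\zeta k}{q}+qk\le\theta.$$

The spread to targets is at least $Dk\sum_{t<h}\rho_t\ge(1-q)Dk$. By (3.1), every $(\beta/2+\epsilon,\beta)$-solution has

$$|X|\ge\big((\beta/2+\epsilon)(1-q)-q\big)k>(\beta/2+4q)k,$$

provided $q$ is small enough.

**NO case.** We first show that $e_t(X,X)\le qk$ whenever $|X|\le k$ and $t\ge1$. The function $y\mapsto\sum_{x\in X}K^{t-1}(y,x)$ takes values in $[0,1]$ and sums to $|X|$. Hence $e_t(X,X)\le e_1(X,Y)$ for some $Y$ with $|Y|=|X|$.

Let $Z\subseteq V(H)$ contain the projection of $X\cup Y$, with $a\le|Z|\le2ha$. Put $W(Z)=\sum_{v,v'\in Z}K_H(v,v')$. Every $a$-element subset $Z'$ of $Z$ has $W(Z')\le\zeta a$. A uniformly random such subset contains any given pair of vertices of $Z$ with probability at least $1/(8h^2)$. Thus $W(Z)\le8h^2\zeta a=qa$, and $e_1(X,Y)\le hW(Z)\le qk$, as claimed.

Since $e_t(U\setminus X,X)=|X|-e_t(X,X)$ and $\sum_{1\le t<h}\rho_t\ge1-2q$, it follows that

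$$\sigma_N(S)\ge|X|+\sum_{1\le t<h}\rho_t\,e_t(U\setminus X,X)\ge2|X|-3qk.$$

If $\sigma_N(S)\le\beta\theta$, this gives $|X|\le(\beta/2+4q)k$. Counting the gates in the solution therefore distinguishes the two cases. □

### 3.2 Algorithms for Targeted Influence Maximization

We first identify a condition under which a greedy algorithm can handle a submodular constraint, and verify it on acyclic LT networks. We then prove the thinning theorem and use it on arbitrary LT networks.

#### 3.2.1 Priced Greedy Algorithm

Let $f$ and $c$ be monotone submodular functions on $V$ with $f(\emptyset)=c(\emptyset)=0$. Call the pair $(f,c)$ **aligned** if, for all disjoint $S,A\subseteq V$, there is $p\in[0,1]^A$ such that

$$\sum_{z\in A}p_z\,f(z\mid S)\ge f(A\mid S),\qquad \sum_{z\in A}p_z\,c(z\mid S)\le c(A\mid S).\tag{3.2}$$

If $c$ is additive, the pair is aligned, with $p_z=1$ for all $z$.

Call $S$ *feasible* if $|S|\le k$ and $c(S)\le\theta$. Algorithm 1 guesses a few seeds and then selects by gain per unit price. The price gives more weight to the constraint that is closer to being exhausted.

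**Algorithm 1: PricedGreedy**

```
Data: functions f and c, budget k, threshold θ, accuracy 0 < ε ≤ 1/4
m ← ⌈1/ε³⌉
record every feasible set of size at most 2m
if k > 2m then
  for each feasible set S0 of size m do
    S ← S0;  k' ← k − m;  θ' ← θ − c(S0)
    loop
      l1 ← (|S| − m)/k';  l2 ← (c(S) − c(S0))/θ'
      C ← { z : f(z|S) > 0 and c(z|S) ≤ ε²θ' }
      if max(l1, l2) > 1 − ε² or C is empty then
        record S and leave the loop
      λ ← maximizer over [0,1] of λ·l1 + (1−λ)·l2 + ε·λ(1−λ)
      price(z) ← λ/k' + (1−λ)·c(z|S)/θ'  for each z in C
      add to S a node z of C minimizing price(z)/f(z|S)
return the recorded set with the largest value of f
```

**Lemma 1.** *If $(f,c)$ is aligned, Algorithm 1 returns a feasible set whose value is at least $1-1/e-2\epsilon$ times that of the best feasible set. It makes $n^{O(1/\epsilon^3)}$ evaluations.*

*Proof.* Adding $z$ raises the loads $l_1$ and $l_2$ by $a_1=1/k'$ and $a_2=c(z\mid S)/\theta'$. Both increments are at most $\epsilon^2$. So the loads never exceed $1$, and every recorded set is feasible.

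Let $S^*$ be a best feasible set. We may assume $|S^*|>2m$. Order $S^*$ by repeatedly taking the element of largest marginal gain in $f$, and consider the run in which $S_0$ consists of the first $m$ elements. By submodularity, $f(z\mid S)\le f(S^*)/m$ for all $z\in S^*$ and $S\supseteq S_0$.

**Progress in one step.** Let $S$ be the current set, and put $r=(1-\epsilon)f(S^*)-f(S)$. The set $A=S^*\setminus S$ satisfies

$$|A|\le k',\qquad c(A\mid S)\le c(S^*\mid S_0)\le\theta',\qquad f(A\mid S)\ge f(S^*)-f(S).$$

Take $p$ from (3.2). Nodes with $c(z\mid S)>\epsilon^2\theta'$ have total $p$-weight at most $\epsilon^{-2}$. They therefore contribute at most $\epsilon f(S^*)$ to $\sum_z p_zf(z\mid S)$. Hence

$$\sum_{z\in A\cap C}p_z\,f(z\mid S)\ge r,\qquad \sum_{z\in A\cap C}p_z\,\mathrm{price}(z)\le\lambda+(1-\lambda)=1.$$

If $r\le0$ at any time, we are done. Otherwise $C$ is never empty, and each chosen node has $f(z\mid S)\ge r\cdot\mathrm{price}(z)$. Each step then multiplies $r$ by at most $e^{-\mathrm{price}(z)}$, and the loop ends with $\max(l_1,l_2)>1-\epsilon^2$.

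**Total price.** Let $\Phi$ be the maximum value of the quadratic that defines $\lambda$. Its value at any other point $\lambda+d\in[0,1]$ is at most $\Phi-\epsilon d^2$. So one step raises $\Phi$ by at most

$$\mathrm{price}(z)+\max_d\big(d(a_1-a_2)-\epsilon d^2\big)=\mathrm{price}(z)+\frac{(a_1-a_2)^2}{4\epsilon}\le\mathrm{price}(z)+\frac\epsilon4(a_1+a_2).$$

Initially $\Phi=\epsilon/4$, and finally $\Phi\ge\max(l_1,l_2)>1-\epsilon^2$. The increments $a_1+a_2$ sum to at most $2$. The prices therefore sum to at least $1-\epsilon^2-3\epsilon/4\ge1-\epsilon$. Thus the final set has

$$f(S)\ge(1-\epsilon)\big(1-e^{-(1-\epsilon)}\big)f(S^*)\ge(1-1/e-2\epsilon)f(S^*).\qquad\square$$

On acyclic LT networks, a single vector $p$ works for every node, whatever its label.

**Lemma 2.** *In an acyclic LT network, for all disjoint $S,A\subseteq V$ there is $p\in[0,1]^A$ such that*

$$\phi_{S\cup A}(v)-\phi_S(v)=\sum_{z\in A}p_z\big(\phi_{S\cup\{z\}}(v)-\phi_S(v)\big)\quad\text{for every }v\in V.$$

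*Proof.* In an acyclic network, the chain can repeat a node only by staying where it is. So once a trail reaches $z$, its remainder is distributed as the trail of $z$, whatever came before. For $z\in A$, define the following probabilities.

- $g_z(v)$: the trail of $v$ reaches $z$ without having met $S$.
- $b_z$: the trail of $z$ avoids $S$.
- $b'_z$: the trail of $z$ meets $S\cup A$ only at $z$.

Then $\phi_{S\cup\{z\}}(v)-\phi_S(v)=g_z(v)b_z$. Classifying the trails that meet $A$ and avoid $S$ by their last node in $A$ gives

$$\phi_{S\cup A}(v)-\phi_S(v)=\sum_{z\in A}g_z(v)b'_z.$$

Since $b'_z\le b_z$, we may take $p_z=b'_z/b_z$. □

**Theorem 3.** *For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a $(1-1/e-\epsilon,\,1)$-solution on acyclic LT networks.*

*Proof.* Summing Lemma 2 over $T$ and over $N$ shows that $(\sigma_T,\sigma_N)$ is aligned. Both functions can be evaluated exactly in topological order, using $\phi_S(v)=1$ for $v\in S$ and $\phi_S(v)=\sum_uw(u,v)\phi_S(u)$ otherwise. Apply Lemma 1 with accuracy $\min(\epsilon/2,1/4)$. □

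#### 3.2.2 Thinning a Seed Set

When the network has cycles, the future of a trail depends on its past, and Lemma 2 fails. We instead remove redundant seeds until the spread is additive up to a constant. This is done only in the analysis, so the thinned set need not be computable.

**Theorem 4.** *Consider any LT network and any $S\subseteq V$. Let $0<u<1$ and $\delta=1-u+u\ln u$. There is a random subset $R\subseteq S$ such that, for every $v\in V$,*

$$\mathbb E\sum_{z\in R}\phi_z(v)\le\frac{\phi_S(v)}{\delta}\qquad\text{and}\qquad \mathbb E\,\phi_R(v)\ge u\,\phi_S(v).$$

*Proof.* The function $y\mapsto1-y+y\ln y$ decreases strictly from $1$ to $0$ on $(0,1]$, so $0<\delta<1$.

**Choice of $R$.** For $p\in[0,1]^S$, let $R$ contain each $z\in S$ independently with probability $p_z$, independently of all trails. Let $\mathrm{esc}_z(p)$ be the probability that the trail of $z$ contains no node of $R\setminus\{z\}$. This is continuous in $p$.

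Consider the map that replaces each $p_z$ by $p_z+\mathrm{esc}_z(p)-\delta$, truncated to $[0,1]$. By Brouwer's theorem it has a fixed point, and there

$$p_z>0\ \Rightarrow\ \mathrm{esc}_z\ge\delta,\qquad p_z<1\ \Rightarrow\ \mathrm{esc}_z\le\delta.\tag{3.3}$$

Fix this $p$, set $p_z=0$ outside $S$, and write $\psi(v)=\mathbb E\,\phi_R(v)$. By (3.3),

$$\psi(z)=1-(1-p_z)\,\mathrm{esc}_z\ge1-\delta\quad\text{for all }z\in S.\tag{3.4}$$

**First inequality.** Suppose the trail of $v$ reaches $z$. The chain from that moment on defines a fresh trail of $z$, which ignores the earlier nodes. The rest of the original trail is contained in the fresh one, because earlier nodes can only make it stop sooner.

Hence $z$ is the last node of $R$ on the trail of $v$ with probability at least $\phi_z(v)\,p_z\,\mathrm{esc}_z$. These events are disjoint for different $z$. By (3.3),

$$\phi_S(v)\ge\psi(v)\ge\delta\sum_z p_z\,\phi_z(v).$$

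**Second inequality.** This does not follow at once from (3.4), since a trail that has reached $S$ may run into its own past before it reaches $R$. We bound this loss by counting walks in two ways.

Add an absorbing state $\partial$ to the chain. From $z$, move to $\partial$ with probability $p_z$, and to $y\in V$ with probability $(1-p_z)P(z,y)$. The *weight* of a walk is the product of these transition probabilities.

Fix $v$, and put $a=\phi_S(v)$ and $b=\psi(v)$. We may assume $a>0$. Then $a$ is the probability that the new chain, started at $v$, reaches $S$ before repeating a node. Also, $b$ is the total weight of the set $\Gamma$ of simple paths from $v$ to $\partial$.

Let $\gamma=(\gamma_0,\gamma_1,\dots)\in\Gamma$, and let $i$ be an index with $\gamma_0,\dots,\gamma_i\notin S$. A **detour at $i$** is a closed walk from $\gamma_i$ to $\gamma_i$ with two properties:

- its inner nodes avoid $\gamma_0,\dots,\gamma_i$;
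- it reaches $S$ before repeating a node.

Let $d_i(\gamma)$ be the total weight of the detours at $i$, and let $Q(\gamma)=\sum_i d_i(\gamma)$.

*At most one detour.* We claim that

$$(1-\delta)\,a\le\sum_{\gamma\in\Gamma}\mathrm{weight}(\gamma)\,\big(1+Q(\gamma)\big).\tag{3.5}$$

Consider pairs $(\gamma',\gamma'')$, where $\gamma'$ is a simple path from $v$ that meets $S$ exactly at its last node, and $\gamma''$ is a simple path from that node to $\partial$. By (3.4), their concatenations have total weight at least $(1-\delta)a$. Different pairs give different concatenations, since the junction is the first visit to $S$.

Let $\gamma'_i$ be the first node of $\gamma'$ that lies on $\gamma''$. Following $\gamma'$ to this node and then $\gamma''$ from it gives a path $\gamma\in\Gamma$. If $\gamma'_i$ is the junction, the concatenation equals $\gamma$.

Otherwise, the omitted part is a detour at $i$. Its inner nodes avoid $\gamma_0,\dots,\gamma_i$, by the choice of $i$ and the simplicity of both paths. It also reaches $S$ along $\gamma'$ without a repetition. So every concatenation is a path of $\Gamma$ with at most one detour inserted, which proves (3.5).

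*Any number of detours.* We next claim that

$$\sum_{\gamma\in\Gamma}\mathrm{weight}(\gamma)\,e^{Q(\gamma)}\le a.\tag{3.6}$$

Take $\gamma\in\Gamma$ and insert a finite, possibly empty, sequence of detours at each allowed index. The resulting walk determines $\gamma$ and all the detours. Indeed, its part up to the last visit to $\gamma_0$ consists of the detours at $0$, separated by the visits to $\gamma_0$. The next node is $\gamma_1$, and the same reasoning repeats from there.

Each such walk reaches $S$ before repeating a node. It does so within its first detour, or along $\gamma$ if there is no detour. Each walk also ends at its first visit to $\partial$, so different walks describe disjoint events. Therefore

$$a\ge\sum_{\gamma\in\Gamma}\mathrm{weight}(\gamma)\prod_i\sum_{j\ge0}d_i(\gamma)^j\ge\sum_{\gamma\in\Gamma}\mathrm{weight}(\gamma)\prod_ie^{d_i(\gamma)},$$

which is (3.6).

*Combining the counts.* By (3.5), $b>0$. Let $\bar Q$ be the mean of $Q$ under the distribution $\mathrm{weight}(\gamma)/b$ on $\Gamma$. Jensen's inequality and (3.6) give $be^{\bar Q}\le a$. Substituting into (3.5),

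$$(1-\delta)\,a\le b\,\big(1+\ln(a/b)\big).$$

With $y=b/a\in(0,1]$, this says $1-y+y\ln y\le\delta$. Hence $y\ge u$, which is the second inequality. □

#### 3.2.3 A Two-Phase Algorithm for Arbitrary Networks

**Phase 1: estimating the spreads.** Given $\eta>0$, let $\xi=\eta/(2n)$. Draw $O(n^3/\xi^2)$ independent samples of the picks described in Section 2.1. Let $f(S)$ and $g(S)$ be the average numbers of targets and non-targets influenced by $S$ in these samples. Both functions are monotone and submodular.

By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ we have $|f(S)-\sigma_T(S)|\le\xi$ and $|g(S)-\sigma_N(S)|\le\xi$ for all $S$. Assume this from now on, and define the additive cost

$$c(S)=\sum_{z\in S}\max\{g(\{z\})-\xi,\,0\}.$$

By subadditivity of $\sigma_N$,

$$c(\{z\})\le\sigma_N(\{z\})\qquad\text{and}\qquad\sigma_N(S)\le c(S)+\eta.\tag{3.7}$$

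**Phase 2: selecting the seeds.** Algorithm 2 merges the two constraints into one linear budget. It uses no enumeration and makes $O(nk)$ evaluations of $f$.

**Algorithm 2: AdditiveGreedy**

```
Data: estimates f and c, budget k, threshold θ
C ← { z : c({z}) ≤ θ }
size(z) ← max(1/k, c({z})/θ)  for each z in C
S ← ∅
while S ≠ C do
  z ← a node of C \ S maximizing f(z|S)/size(z)
  if the sizes of the nodes in S ∪ {z} sum to more than 1 then
    return whichever of S and {z} has the larger value of f
  S ← S ∪ {z}
return S
```

**Theorem 5.** *Consider any LT network and any $\eta>0$. Each of the following can be found with probability at least $1-2^{-n}$, in time polynomial in the input size and $1/\eta$.*

*(a) A set $S$ with $|S|\le k$, $\sigma_N(S)\le\theta+\eta$ and $\sigma_T(S)\ge OPT/30-\eta$.*

*(b) For fixed $0<\epsilon<1$, a set $S$ with $|S|\le k$, $\sigma_N(S)\le64\theta/\epsilon^2+\eta$ and $\sigma_T(S)\ge(1-1/e-\epsilon)OPT-\eta$.*

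*Proof.* Apply Theorem 4 to an optimal seed set $S^*$. Summing its inequalities over $T$ and over $N$, and using (3.7), gives a random set $R\subseteq S^*$ with

$$\mathbb E\,\sigma_T(R)\ge u\cdot OPT,\qquad \mathbb E\,c(R)\le\theta/\delta.\tag{3.8}$$

(a) Run Algorithm 2. The sizes in its output sum to at most $1$, so the output has at most $k$ nodes and cost at most $\theta$. The bound on $\sigma_N$ follows from (3.7).

Take $u=1/3$, for which $\delta>3/10$. Let $F=\mathbb Ef(R)\ge OPT/3-\xi$ and $p_z=\Pr[z\in R]$. By (3.7), $S^*\subseteq C$. Since $|R|\le k$, (3.8) gives

$$\sum_z p_z\,\mathrm{size}(z)\le1+10/3=13/3.$$

For every current set $S\neq C$, submodularity now gives

$$F-f(S)\le\sum_z p_z\,f(z\mid S)\le\frac{13}{3}\max_{z\in C\setminus S}\frac{f(z\mid S)}{\mathrm{size}(z)}.$$

Adding the selected node $z$ therefore multiplies $\max\{F-f(S),0\}$ by at most $e^{-3\,\mathrm{size}(z)/13}$.

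If the algorithm exhausts $C$, its output has value at least $F$. Otherwise, the sizes in the last set $S\cup\{z\}$ sum to more than $1$, so

$$f(S)+f(\{z\})\ge f(S\cup\{z\})\ge(1-e^{-3/13})F\ge F/5.$$

In both cases the output has value at least $F/10$. Its spread to targets is thus at least $OPT/30-2\xi\ge OPT/30-\eta$.

(b) Put $\epsilon'=\epsilon/4$ and $u=1-\epsilon'$. The function $1-y+y\ln y$ and its derivative vanish at $y=1$, and its second derivative is at least $1$ on $(0,1]$. Hence $\delta\ge\epsilon'^2/2$.

The variables $OPT-\sigma_T(R)$ and $c(R)$ are nonnegative, so each exceeds twice its mean with probability less than $1/2$. By (3.8), some outcome $R$ satisfies

$$|R|\le k,\qquad\sigma_T(R)\ge(1-2\epsilon')OPT,\qquad c(R)\le4\theta/\epsilon'^2=64\theta/\epsilon^2.$$

The pair $(f,c)$ is aligned, because $c$ is additive. Run Algorithm 1 with threshold $64\theta/\epsilon^2$ and accuracy $\epsilon'$. By Lemma 1, its output has

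$$\sigma_T(S)\ge(1-1/e-2\epsilon')(1-2\epsilon')OPT-2\xi\ge(1-1/e-\epsilon)OPT-\eta.$$

The bound on $\sigma_N$ again follows from (3.7). □

## CHAPTER 4. SUMMARY AND DISCUSSION

A non-target constraint separates the two standard diffusion models. Under IC, the problem inherits the hardness of Red-Blue Set Cover. Under LT, it has a constant-factor approximation on every network, up to sampling error.

Within the LT model, cycles cause a second separation. Without them, the classical ratio $1-1/e$ can be approached while both constraints are met exactly. With them, it can be approached at the price of a threshold larger by a factor $O(1/\epsilon^2)$. Under the Small-Set Expansion Hypothesis, and unless P = NP, some such relaxation is necessary.

### 4.1 Future Work

1. **The best constant.** For arbitrary LT networks, our algorithm achieves $1/30$ and our conditional hardness bound is $1/2$. The true value remains open.
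2. **The best relaxation.** Theorem 2 conditionally requires a threshold of at least $(2-2/e)\theta$ in order to approach ratio $1-1/e$. We do not know whether a factor independent of $\epsilon$ suffices.
3. **Efficiency.** Algorithm 1 has a large exponent because of its enumeration, and we have not optimized the sampling in Phase 1. Faster versions and an experimental evaluation are left open.

## BIBLIOGRAPHY

Azar, Y. and Gamzu, I. (2012). Efficient submodular function maximization under linear packing constraints. In *ICALP*.

Carr, R. D., Doddi, S., Konjevod, G., and Marathe, M. (2000). On the red-blue set cover problem. In *SODA*.

Chen, H., Loukides, G., Pissis, S. P., and Chan, H. (2021). Influence maximization in the presence of vulnerable nodes: A ratio perspective. *Theoretical Computer Science*, 852:84–103.

Chen, W., Yuan, Y., and Zhang, L. (2010). Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, pages 88–97.

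Chlamtáč, E., Makarychev, Y., and Vakilian, A. (2023). Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.

Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89(5):247–254.

Goyal, A., Lu, W., and Lakshmanan, L. V. S. (2011). SimPath: An efficient algorithm for influence maximization under the linear threshold model. In *ICDM*, pages 211–220.

Iyer, R. and Bilmes, J. (2013). Submodular optimization with submodular cover and submodular knapsack constraints. arXiv:1311.2106.

Kempe, D., Kleinberg, J., and Tardos, É. (2003). Maximizing the spread of influence through a social network. In *KDD*, pages 137–146.

Khuller, S., Moss, A., and Naor, J. (1999). The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45.

Kulik, A., Shachnai, H., and Tamir, T. (2009). Maximizing submodular set functions subject to multiple linear constraints. In *SODA*.

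Lawler, G. F. (1980). A self-avoiding random walk. *Duke Mathematical Journal*, 47(3):655–693.

Lawler, G. F. and Limic, V. (2010). *Random Walk: A Modern Introduction*. Cambridge University Press.

Liu, P. and Tao, B. (2026). Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585.

Padmanabhan, M. R., Somisetty, N., Basu, S., and Pavan, A. (2018). Influence maximization in social networks with non-target constraints. In *IEEE International Conference on Big Data*.

Padmanabhan, M. R., Zhu, Y., Basu, S., and Pavan, A. (2023). Maximizing submodular functions under submodular constraints. In *UAI*, PMLR 216:1618–1627.

Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. In *STOC*.

Schoenebeck, G., Tao, B., and Yu, F.-Y. (2020). Limitations of greed: Influence maximization in undirected networks re-visited. arXiv:2002.11679.

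Somisetty, N. (2017). *Targeted Influence Maximization in Labeled Social Networks with Non-Target Constraints*. Master's thesis, Iowa State University.

Sviridenko, M. (2004). A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1):41–43.
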